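# Counting Parameters in Implicit Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit generative model is specified by a sampler rather than by a density. Its distributions can be mutually singular, and their densities are integrals with no usable formula. Guarantees for general samplers are therefore stated in weak metrics, while guarantees in Hellinger or total variation distance depend on special architectures. We ask whether a sampler with $p$ real parameters can be learned in these strong metrics at the rate that $p$ suggests. We answer the question for all samplers definable in an o-minimal structure.

- **Formulation:** the class contains fixed neural architectures with the usual activations, attention layers, finite-step diffusion samplers, and analytic simulators on compact boxes. The sampler may be run for $T$ steps in an unknown environment. We assume neither invertibility nor a common dominating measure, and network weights may be unbounded.
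- **Generalization:** from $n$ trajectories with an arbitrary law, a GAN estimator attains squared Hellinger error $O\big(OPT+(p\log(nT)+\log K)/n\big)$, where $OPT$ is the best error in the family. The hidden constant is universal. Depth, activations and dimensions affect only the constant $K$, which is independent of $n$ and $T$.
- **Limits:** the term $p\log(nT)/n$ is optimal, including the logarithm. Definability cannot be replaced by smoothness: some $C^\infty$ generator with one parameter cannot be learned at all.

## 1 Introduction

Many statistical models are programs that turn noise into data. They are called implicit models [12], and they include GAN generators, diffusion samplers and scientific simulators. A regular family of densities with $p$ parameters can be estimated with squared Hellinger error of order $p/n$. Does parameter counting survive when the model is implicit?

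The corresponding question in supervised learning has a general answer. Every class of predictors definable in an o-minimal structure is PAC learnable, and this covers the standard neural architectures at once [21, 23, 20]. To our knowledge, no generative counterpart is known. General simulators have been analyzed under the Wasserstein distance [5] and maximum mean discrepancy [7], which do not control the probabilities of events. Published results in stronger metrics treat particular generators. Examples are invertible networks with bounded weights [2] and one-layer ReLU networks [26, 16]. The result of [16] extends to several layers if the internal activations are observed.

We prove the generative counterpart with the optimal rate. Our starting point is *projection under an admissible distance*, due to Zhu, Jiao and Tse [29]. They observe that a discriminator family needs to resolve only pairs of generators, and only approximately, even when the data lie outside the model. We use this freedom to replace likelihood ratios by vote counts, whose complexity we can bound.

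### 1.1 Main contributions

- **Densities as volumes.** Any two members of a definable family are dominated by a measure of uniformly bounded mass, relative to which their densities are volumes of definable subsets of a cube (Theorem 2). This is the main new ingredient.
- **Generalization.** From this representation we build admissible discriminators with $2p$ trainable parameters. We apply them to three tasks:
  1. learning any definable generator at the rate $p\log(nT)/n$ in squared Hellinger distance (Theorem 3);
  2. attaining this rate without knowing the architecture (Theorem 4);
  3. learning in total variation with approximation factor $3$ (Theorem 5).
- **Limits.** We give a matching lower bound (Theorem 6). We also show that smoothness and finite pseudo-dimension together do not imply learnability (Theorem 7).

These results concern sample size. We make no claim about running time, and even shallow generators are hard to learn with statistical queries [8].

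**Organization of paper.** Section 2 sets up the model, Section 3 gives the upper bounds, and Section 4 gives the lower bounds. Appendix A lists the facts we use about definable sets, and Appendix B contains the proofs.

**Notations.** For laws with densities $q,q'$, let $\mathsf H^2=\int(\sqrt q-\sqrt{q'})^2$ and $\mathsf{TV}=\frac12\int|q-q'|$, so that $\mathsf{TV}\le\mathsf H$. We write $\mathbb Pf=\int f\,d\mathbb P$. The empirical law of $n$ independent draws from $\mathbb P$ is $\hat{\mathbb P}^n$. Lebesgue measure is $\operatorname{vol}$, and $r$-dimensional Hausdorff measure is $\mathcal H^r$. For a function class $\mathcal F$, the growth function $\Pi_{\mathcal F}(n)$ is the largest number of distinct restrictions of $\mathcal F$ to $n$ points. The letter $C$ and the symbols $\lesssim,\gtrsim$ refer to universal constants.

## 2 Formulation of implicit models

### 2.1 Definable generators

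Fix an o-minimal structure on the real field (Appendix A).

**Definition 1 (Definable generator).** A definable generator with $p$ parameters is a definable map
$$g:\Theta\times\mathcal U\times(0,1)^k\to\mathbb R^d,\qquad \Theta\subset\mathbb R^p,$$
where the context space $\mathcal U$ is a Euclidean space. In context $u$ it outputs $g_\theta(u,Z)$, where $Z$ is uniform on $(0,1)^k$ and is not observed.

One o-minimal structure contains all semialgebraic maps, $\exp$, and all real-analytic functions restricted to compact boxes [14]. Any o-minimal structure can be enlarged to contain the Gaussian distribution function $\Phi$ [25]. Gaussian noise is then obtained by applying $\Phi^{-1}$ to the coordinates of $Z$.

Definability is preserved by composition, case distinctions and optimization. Definition 1 therefore allows ReLU, sigmoid and GELU units, softmax attention, normalization, sampling of discrete tokens, and any fixed number of denoising steps. It excludes unbounded loops and sinusoids of unbounded frequency.

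### 2.2 Trajectories and the learning target

A *trajectory* is a sequence $y=(u_1,x_1,\dots,u_T,x_T)$. An *environment* is a sequence of Borel probability kernels, the $h$-th of which draws $u_h$ given the past. It need not be definable, and the learner does not know it. Running the generator in the environment means drawing
$$x_h=g_\theta(u_h,Z_h)$$
with fresh noise $Z_h$ at each step. Let $\mathbb P_\theta$ be the resulting law of $y$.

With $T=1$ and a constant context, this is ordinary distribution learning. With $T=1$ and a random context, it is conditional generation under an arbitrary covariate law. Larger $T$ covers Markov simulators, autoregression with a fixed window, and imitation learning.

We observe $n$ independent trajectories from an arbitrary law $\mathbb P$. The goal is to choose $\hat\theta$ so that $\mathsf H^2(\mathbb P,\mathbb P_{\hat\theta})$ is comparable to
$$OPT=\inf_{\theta\in\Theta}\mathsf H^2(\mathbb P,\mathbb P_\theta).$$

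## 3 Generalization of implicit models

### 3.1 The naive algorithms

Consider $g_\theta(z)=(z,\theta z)$ with $\theta\in[0,1]$. Its laws are mutually singular. They have no common $\sigma$-finite dominating measure, so there is no likelihood to maximize. Their covering numbers under $\mathsf H$ and $\mathsf{TV}$ are infinite at small scales, so the covering construction of [29, Theorem 2] does not apply either.

One can still compare two generators at a time through their likelihood ratio, as in minimum distance estimation [27, 11]. This requires a complexity bound for the class of ratios. The density of $g_\theta(Z)$ at $x$ is an integral over the fiber $g_\theta^{-1}(x)$, and integration does not preserve definability.

Integrals of globally subanalytic functions do lie in a larger o-minimal structure [9]. We know of no such theorem that covers Gaussian noise, or sigmoids with unbounded weights. We will avoid exact integration altogether.

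### 3.2 Projection under admissible distance

The following is a Hellinger version of the admissibility condition of [29].

**Definition 2 (Admissible discriminators).** Let $\mathcal F=\{f_{\theta\theta'}\}$ be a jointly Borel family of functions with values in $[-1,1]$ and $f_{\theta\theta'}=-f_{\theta'\theta}$. We call $\mathcal F$ *$\eta$-admissible* if, for all $\theta,\theta'$,
$$\big\|(\sqrt q+\sqrt{q'})f_{\theta\theta'}-(\sqrt{q'}-\sqrt q)\big\|_2\le\eta. \tag{1}$$
Here $q,q'$ are the densities of $\mathbb P_\theta,\mathbb P_{\theta'}$ with respect to a measure dominating this pair. The norm does not depend on the choice of that measure.

Condition (1) says nothing about $f_{\theta\theta'}$ where the two generators put no mass, although the data may fall there. Define the weakened distance and its projection by
$$L'(\theta,\mathbb Q)=\sup_{\theta'}\mathbb Qf_{\theta\theta'},\qquad \hat\theta\in\arg\min_\theta L'(\theta,\hat{\mathbb P}^n). \tag{2}$$
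Our discriminators will take finitely many values, so both extrema are attained.

**Theorem 1.** *If $\mathcal F$ is $\eta$-admissible with $\eta\le1$, then for every $\mathbb P$, with probability at least $1-\delta$,*
$$\mathsf H^2(\mathbb P,\mathbb P_{\hat\theta})\le42\,OPT+64\eta+\frac{2080}{n}\log\frac{2\Pi_{\mathcal F}(2n)}{\delta}.$$

**Remark 1.** For $\eta=0$, (2) is the $\rho$-estimator of Baraud, Birgé and Sart [4], with the test function used in [3]. Our proof, in Appendix B.1, adapts their argument to $\eta>0$. Compton and Li [10] give another minimum distance approach to Hellinger estimation. Both methods need a complexity bound on the densities or their ratios, which is what implicit models lack.

### 3.3 Densities as volumes

In the next theorem, $t$ ranges over an arbitrary definable set. We will take $t=(\theta,u)$.

**Theorem 2.** *Let $g_t:(0,1)^k\to\mathbb R^d$ be a definable family of maps, and let $\mathbb Q_t$ be the law of $g_t(Z)$. There are a constant $K_0\ge1$ and a definable family of sets $V(t,t',x)\subset(0,1)^{k+1}$ with the following property. For all $t,t'$ there is a measure $\Lambda_{tt'}=\Lambda_{t't}$ on $\mathbb R^d$ such that*
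$$\Lambda_{tt'}(\mathbb R^d)\le K_0,\qquad \mathbb Q_t(dx)=\operatorname{vol}\big(V(t,t',x)\big)\,\Lambda_{tt'}(dx).$$
*Moreover, $\Lambda$ is a Borel kernel in $(t,t')$.*

The mass bound is the essential part. It turns an additive error $\gamma$ in the volumes into an $L^1$ error of at most $K_0\gamma$ in the densities, however badly conditioned $g_t$ is.

The reason for the bound is geometric. Where $g_t$ has rank $r$, its density at $x$ is at most a constant times the largest inverse Jacobian on the fiber over $x$. Choose a nearly maximizing point in each fiber, in a definable way. The chosen points form a definable set of dimension at most $r$ in the unit cube, so their total area is bounded. When we change variables from $x$ to the chosen point, the Jacobian cancels. Appendix B.2 gives the full argument.

### 3.4 Arbitrary definable generators

Definable families have finite VC dimension. Hence for every $\gamma>0$ there are points $\omega_1,\dots,\omega_m$ such that the vote count
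$$\hat v(t,t',x)=\frac1m\sum_{j=1}^m\mathbf 1\{\omega_j\in V(t,t',x)\}$$
satisfies
$$\big|\hat v(t,t',x)-\operatorname{vol}V(t,t',x)\big|\le\gamma\quad\text{for all }t,t',x. \tag{3}$$
We fix such points for $\gamma=1/(32K_0Tn^2)$. For a trajectory $y$, set
$$a_{\theta\theta'}(y)=\prod_{h=1}^T\hat v\big((\theta,u_h),(\theta',u_h),x_h\big),\qquad f_{\theta\theta'}=\frac{\sqrt{a_{\theta'\theta}}-\sqrt{a_{\theta\theta'}}}{\sqrt{a_{\theta'\theta}}+\sqrt{a_{\theta\theta'}}}, \tag{4}$$
with $0/0=0$. These discriminators do not involve the environment. All the votes share the same $2p$ parameters, so their number enters the statistical error only through a logarithm.

**Theorem 3.** *For every definable generator $g$ with $p$ parameters there is a constant $K=K(g)$ such that the following holds. Let $\hat\theta$ be the estimator (2) with the discriminators (4). For all $n$ and $T$, every environment and every $\mathbb P$, with probability at least $1-\delta$,*
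$$\mathsf H^2(\mathbb P,\mathbb P_{\hat\theta})\le42\,OPT+C\,\frac{p\log(nT)+\log(K/\delta)}{n}.$$

Appendix B.3 contains the proof. The theorem has three consequences.

1. Every definable generator is learnable, uniformly over its parameters. This includes deep conditional generators with hidden activations and an arbitrary covariate law.
2. The coefficient of the leading term $\log(nT)/n$ depends only on $p$. It does not depend on the depth, the activations, the latent dimension or the output dimension.
3. Suppose an expert acts according to $g_{\theta^*}$, and the total reward is any function of the trajectory with values in $[0,1]$. Since $\mathsf{TV}\le\mathsf H$, the learned policy loses expected reward $\lesssim\sqrt{(p\log(nT)+\log(K/\delta))/n}$.

**Remark 2.** Foster, Block and Misra [15] obtained trajectory-level Hellinger bounds for behavior cloning. Rohatgi et al. [24] treated misspecification with the $\rho$-estimator. Those bounds use the cardinality or covering numbers of the policy class. Theorem 3 also applies to implicit policies whose covering numbers are infinite. Approximating definable volumes by a fixed finite sample, as in (3), is an idea of Koiran [19] and of Karpinski and Macintyre [18]. Theorem 2 is what makes that additive approximation sufficient here.

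**Remark 3.** We do not give an explicit value of $K$. No bound in terms of $p$ alone is possible, because any finite list of definable maps can be indexed by one parameter. The lists in Appendix B.7 have $N$ members and require order $\log N$ samples.

### 3.5 Unknown architecture

**Theorem 4.** *Let $g^1,g^2,\dots$ be generators definable in one o-minimal structure, with common context and output spaces. Let $g^i$ have $p_i$ parameters and oracle error $OPT_i$. There are constants $K_i$, depending only on the sequence, and an estimator $\hat\theta$ with values in the disjoint union of the parameter sets, such that for all $n$ and $T$, every environment and every $\mathbb P$, with probability at least $1-\delta$,*
$$\mathsf H^2(\mathbb P,\mathbb P_{\hat\theta})\le\inf_i\left\{42\,OPT_i+C\,\frac{p_i\log(nT)+\log(K_i/\delta)}{n}\right\}.$$

See Appendix B.4 for the proof. As an example, consider loop-free programs built from arithmetic, comparisons, $\exp$, $\log$, $\Phi$, and uniform or Gaussian noise. Up to the values of their real constants, there are countably many. A single estimator therefore learns all of them, and each real constant costs $O(\log(nT)/n)$.

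### 3.6 Total variation distance

Take $T=1$ with a constant context. Thresholding the discriminators (4) gives
$$\mathsf{TV}'(\mathbb P,\mathbb Q)=\sup_{\theta,\theta'}\big|\mathbb P(f_{\theta\theta'}<0)-\mathbb Q(f_{\theta\theta'}<0)\big|.$$

**Theorem 5.** *For all $\theta,\theta'$ we have $\mathsf{TV}'(\mathbb P_\theta,\mathbb P_{\theta'})\ge\mathsf{TV}(\mathbb P_\theta,\mathbb P_{\theta'})-1/n$. If $\tilde\theta$ minimizes $\mathsf{TV}'(\mathbb P_\theta,\hat{\mathbb P}^n)$ to within $1/n$, then with probability at least $1-\delta$,*
$$\mathsf{TV}(\mathbb P,\mathbb P_{\tilde\theta})\le3\inf_\theta\mathsf{TV}(\mathbb P,\mathbb P_\theta)+C\sqrt{\frac{p\log n+\log(K/\delta)}{n}}.$$

In the terminology of [29], $\mathsf{TV}'$ is admissible with parameter $(1,1/n,\mathsf{TV}')$. The proof is in Appendix B.5. We do not know whether $\log n$ is needed in this bound. For the Hellinger distance it is needed, as we show next.

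## 4 Limits of parameter counting

### 4.1 The optimality of the rate

**Theorem 6.** *For every $p\ge2$ there is a semialgebraic generator with $p$ parameters and $k=d=1$ that has the following property in the environment $u_h=h$. For all $T\ge1$, all $n\ge Cp$ and every estimator $\tilde{\mathbb P}$, there is a $\theta$ such that, with probability at least $1/2$ under $\mathbb P_\theta$,*
$$\mathsf H^2(\mathbb P_\theta,\tilde{\mathbb P})\gtrsim\min\left\{1,\frac{p\log(nT/p)}{n}\right\}.$$

The generator does not depend on $n$ or $T$, so this bound cannot be absorbed into $K$. Theorems 3 and 6 thus determine the worst-case leading term up to a universal constant. The construction, in Appendix B.6, adds a time coordinate to the familiar lower bound for histograms with unknown breakpoints [6].

### 4.2 Smoothness is not enough

In supervised learning, definability is used to bound the pseudo-dimension, and that bound implies learnability. Generators admit no such reduction.

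**Theorem 7.** *There is a $C^\infty$ map $(\theta,z)\mapsto g_\theta(z)$ from $[0,1]^2$ to $\mathbb R$, nondecreasing in $\theta$, such that for every $n$ and every estimator $\tilde{\mathbb P}$,*
$$\sup_\theta\ \Pr\nolimits_\theta\big\{\mathsf{TV}(\mathbb P_\theta,\tilde{\mathbb P})\ge1/16\big\}=1.$$

This family is pointwise ordered, so its pseudo-dimension is one. Theorem 3, in contrast, applies to every real-analytic generator on a compact box. Appendix B.7 gives the construction.

## Appendix A. Definition of Terms

**Definition 3 (O-minimal structure).** A structure on the real field assigns to each $\mathbb R^j$ a Boolean algebra of subsets, called *definable*. These contain the semialgebraic sets and are closed under products and coordinate projections. The structure is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals.

A map is definable if its graph is. A family $\{S_t\}$ is definable if $\{(t,x):x\in S_t\}$ is. Any set described by a first-order formula in definable sets is definable.

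We use the following facts. The first four are in [13, Chapters 3, 4, 6 and 7].

- **(F1) Cells.** A definable set is a finite disjoint union of definable $C^1$ submanifolds, called cells. They can be chosen so that a given definable map is $C^1$ on each. In particular, definable sets are Borel. The dimension of a definable set is the largest dimension of its cells, and equals its Hausdorff dimension.
- **(F2) Dimension.** Definable maps do not increase dimension. If a definable map has a domain of dimension at most $r$, then the values with an infinite fiber form a set of dimension less than $r$.
- **(F3) Finiteness.** A discrete definable set is finite. The finite members of a definable family have bounded cardinality.
- **(F4) Choice.** A definable family of nonempty sets $S_t$ has a definable selection $\sigma(t)\in S_t$.
- **(F5) Counting** [17, 1]. For every definable family of subsets of $\mathbb R^j$ there is a constant $B$ such that, for any $N\ge1$ members, the points of $\mathbb R^j$ have at most $BN^j$ membership patterns. Consequently every definable family has finite VC dimension.
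- **(F6) Sampling** [11, Chapters 3 and 4]. Let a Borel family of subsets of a unit cube have VC dimension at most $D$, where $D\ge1$, and let $\gamma\in(0,1)$. There are $m\le CD/\gamma^2$ points whose empirical measure is within $\gamma$ of the volume on every member.

We also use the area formula. Let $S$ be an $r$-dimensional $C^1$ submanifold, let $\varphi$ be a $C^1$ map from $S$ to a Euclidean space, and let $\psi\ge0$ be Borel. Then
$$\int_S\psi\,|D\varphi\,\tau_1\wedge\dots\wedge D\varphi\,\tau_r|\,d\mathcal H^r=\int\sum_{z\in\varphi^{-1}(x)}\psi(z)\,d\mathcal H^r(x),$$
where $\tau_1,\dots,\tau_r$ is an orthonormal basis of the tangent space. For $r=0$, the wedge product has norm $1$ and $\mathcal H^0$ is counting measure.

All suprema of empirical processes below are over Borel families, so they are universally measurable. By (F4), the estimator of Theorem 3 can be chosen to be a definable function of the data.

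## Appendix B. Proof of Lemmas and Theorems

### B.1 Proof of Theorem 1

**Lemma 1.** *Suppose $|f|\le1$ and $f$ satisfies (1) for the pair $(\theta,\theta')$, with $\eta\le1$. For any $\mathbb P$, put $A=\mathsf H^2(\mathbb P,\mathbb P_\theta)$ and $B=\mathsf H^2(\mathbb P,\mathbb P_{\theta'})$. Then*
$$\mathbb Pf+\frac{\mathbb Pf^2}{16}\le\frac{21A-B}{16}+2\eta.$$

*Proof.* Let $s,\alpha,\beta$ be the square roots of the densities of $\mathbb P,\mathbb P_\theta,\mathbb P_{\theta'}$ with respect to their sum. Put
$$\mu=\frac{\alpha+\beta}2,\qquad\phi=s-\mu,\qquad\Delta=2\mu f-(\beta-\alpha).$$
Then $\|\Delta\|_2\le\eta$. Expanding squares gives
$$\int\phi(\beta-\alpha)=\frac{A-B}2,\qquad2\int\phi^2+\frac12\int(\beta-\alpha)^2=A+B.$$
Since $2\phi=(s-\alpha)+(s-\beta)$ and $(a+b)^2\le3a^2+\frac32b^2$, we also have $\int\phi^2\le\frac34A+\frac38B$.

Substituting $s=\mu+\phi$ gives the pointwise identity
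$$s^2f=\frac{\beta^2-\alpha^2}4+\phi(\beta-\alpha)+\phi^2f+\Big(s-\frac\mu2\Big)\Delta.$$
The first term integrates to zero, and $\|s-\mu/2\|_2\le3/2$. Hence
$$\mathbb Pf\le\frac54A-\frac18B+\frac32\eta.$$
Next, $s^2f^2\le2\mu^2f^2+2\phi^2=\frac12(\beta-\alpha+\Delta)^2+2\phi^2$. As $\|\beta-\alpha\|_2\le\sqrt2$,
$$\mathbb Pf^2\le A+B+\sqrt2\,\eta+\eta^2/2\le A+B+2\eta.$$
Combining the two bounds proves the lemma. ∎

**Lemma 2.** *For any $c>0$, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
$$\hat{\mathbb P}^nf\le\mathbb Pf+c\,(\mathbb Pf^2+\hat{\mathbb P}^nf^2)+\frac{\log(\Pi_{\mathcal F}(2n)/\delta)}{cn}.$$

*Proof.* This is offset symmetrization, as in [22]. Let
$$S=\sup_f\big[\hat{\mathbb P}^nf-\mathbb Pf-c(\mathbb Pf^2+\hat{\mathbb P}^nf^2)\big].$$
Write $f_i$ and $f_i'$ for the values of $f$ on the sample and on an independent copy. Let $\epsilon_i$ be independent uniform signs. By Jensen's inequality and exchangeability,
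$$\mathbb Ee^{cnS}\le\mathbb E\sup_f\exp\Big(\sum_i\big[c\,\epsilon_i(f_i-f_i')-c^2(f_i^2+f_i'^2)\big]\Big).$$
Given the two samples, the supremum is over at most $\Pi_{\mathcal F}(2n)$ terms. Each has mean at most $1$ over the signs, because $\cosh(c(a-b))\le e^{c^2(a^2+b^2)}$. Markov's inequality finishes the proof. ∎

Put $\Gamma=\log(2\Pi_{\mathcal F}(2n)/\delta)$. Apply Lemma 2 twice, each time with failure probability $\delta/2$. For the class $\{f^2\}$ with $c=1/2$, the bound $f^4\le f^2$ gives
$$\hat{\mathbb P}^nf^2\le3\,\mathbb Pf^2+4\Gamma/n.$$
For $\mathcal F$ with $c=1/64$, we then get $\hat{\mathbb P}^nf\le\mathbb Pf+\mathbb Pf^2/16+65\Gamma/n$. By Lemma 1, on this event all $\theta,\theta'$ satisfy
$$\hat{\mathbb P}^nf_{\theta\theta'}\le\frac{21\,\mathsf H^2(\mathbb P,\mathbb P_\theta)-\mathsf H^2(\mathbb P,\mathbb P_{\theta'})}{16}+\zeta,\qquad\zeta=2\eta+\frac{65\Gamma}n. \tag{5}$$

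Fix $\theta$, and let $A=\mathsf H^2(\mathbb P,\mathbb P_\theta)$ and $B=\mathsf H^2(\mathbb P,\mathbb P_{\hat\theta})$. Antisymmetry, (5) and the definition of $\hat\theta$ give
$$\frac{B-21A}{16}-\zeta\le\hat{\mathbb P}^nf_{\hat\theta\theta}\le L'(\hat\theta,\hat{\mathbb P}^n)\le L'(\theta,\hat{\mathbb P}^n)\le\frac{21A}{16}+\zeta.$$
Thus $B\le42A+32\zeta$. Taking the infimum over $\theta$ proves the theorem. ∎

### B.2 Proof of Theorem 2

In the first three steps we write $g$ for $g_t$. Each set and function introduced there is given by a formula in which $t$ is a variable. It is therefore definable jointly in $t$, and the bounds $N_1,N_2$ obtained from (F3) do not depend on $t$.

#### B.2.1 Splitting by rank

For $0\le r\le\min(k,d)$, let $U^r$ be the set of points that have a neighborhood on which $g$ is $C^1$ with rank exactly $r$. The sets $U^r$ are open and disjoint.

They cover almost all of the cube. Indeed, by (F1), $g$ is $C^1$ on a definable open set of full measure. The rank splits that set into finitely many definable pieces. By (F1) again, each piece differs from its interior by a null set.

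By the constant rank theorem, $M^r=g(U^r)$ is a countable union of $r$-dimensional $C^1$ submanifolds. So $\dim M^r\le r$, and $\mathcal H^r$ is $\sigma$-finite on $M^r$.

For $z\in U^r$ and $I=\{i_1<\dots<i_r\}\subset\{1,\dots,k\}$, define
$$J_I(z)=|\partial_{i_1}g(z)\wedge\dots\wedge\partial_{i_r}g(z)|,\qquad J(z)=\max_{|I|=r}J_I(z)>0.$$
Let $I(z)$ be the lexicographically first maximizer.

#### B.2.2 A formula for the density

For $x\in\mathbb R^d$ and $w\in(0,1)^k$, let
$$F^r(x,w)=\{z\in U^r:\ g(z)=x,\ z_j=w_j\text{ for all }j\notin I(z)\}.$$
Fix $I$ and consider the slice $\{z\in U^r:z_j=w_j\text{ for }j\notin I\}$. At a point with $I(z)=I$, the restriction of $g$ to this slice is an immersion, hence locally injective. So the points of $F^r(x,w)$ with $I(z)=I$ form a discrete set. By (F3), $F^r(x,w)$ is finite and has at most $N_1$ elements. The function
$$\rho^r(x,w)=\sum_{z\in F^r(x,w)}\frac1{J(z)}$$
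is definable, because the sum has a bounded number of terms.

Let $B\subset\mathbb R^d$ be Borel. Apply the area formula to $g$ on the slice, with
$$\psi(z)=\mathbf 1\{I(z)=I,\ g(z)\in B\}/J(z).$$
The Jacobian on the slice is $J_I$, which equals $J$ wherever $\psi\ne0$. Integrate over $w$, sum over $I$, and use Tonelli's theorem. This gives
$$\operatorname{vol}\{z\in U^r:g(z)\in B\}=\int_B\int_{(0,1)^k}\rho^r(x,w)\,dw\,d\mathcal H^r(x). \tag{6}$$

#### B.2.3 An integrable envelope

For $x\in M^r$ define
$$s^r(x)=\sup\{1/J(z):z\in U^r,\ g(z)=x\}\in(0,\infty],$$
and set $s^r=0$ outside $M^r$.

**Lemma 3.** *There is a constant $N_2$, independent of $t$, such that $\int s^r\,d\mathcal H^r\le2\binom krN_2$.*

*Proof.* We use definable sections and count their intersections with coordinate planes. Both are standard tools of tame geometry [28].

Let $R>0$. By (F4) there is a map $\sigma:M^r\to U^r$, definable jointly in $(t,R,x)$, such that
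$$g(\sigma(x))=x,\qquad\frac1{J(\sigma(x))}\ge\frac12\min\{s^r(x),R\}.$$
Let $\Sigma=\sigma(M^r)$. Then $\dim\Sigma\le r$, and $g$ maps $\Sigma$ bijectively onto $M^r$. Decompose $\Sigma$ into cells. Cells of dimension less than $r$ have $\mathcal H^r$-null images by (F2).

Let $S$ be a cell of dimension $r$, and let $\tau_1,\dots,\tau_r$ be an orthonormal tangent basis at $z\in S$. Write $\tau_I$ for the $r\times r$ minors of the matrix $(\tau_1,\dots,\tau_r)$. By multilinearity,
$$|Dg\,\tau_1\wedge\dots\wedge Dg\,\tau_r|\le\sum_{|I|=r}|\tau_I|\,J_I(z)\le J(z)\sum_{|I|=r}|\tau_I|.$$
Moreover, $|\tau_I|$ is the Jacobian on $S$ of the coordinate projection $\pi_I$. Apply the area formula first to $g$ and then to each $\pi_I$:
$$\int_{g(S)}\frac{d\mathcal H^r(x)}{J(\sigma(x))}\le\sum_I\int_S|\tau_I|\,d\mathcal H^r=\sum_I\int_{(0,1)^r}\#\big(S\cap\pi_I^{-1}(b)\big)\,db.$$

By (F2), the set $\Sigma\cap\pi_I^{-1}(b)$ is finite for almost every $b$. These sets form a definable family indexed by $(t,R,b)$. By (F3), the finite ones have at most $N_2$ elements. Summing over the cells gives
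$$\int\min\{s^r,R\}\,d\mathcal H^r\le2\binom krN_2.$$
Now let $R\to\infty$. ∎

In particular, $\{s^r=\infty\}$ is $\mathcal H^r$-null. On this set redefine $\rho^r=0$ and put $e^r=0$. Elsewhere put $e^r=N_1s^r$. Identity (6) is unaffected. Restoring the index $t$, we have finite definable functions such that
$$0\le\rho_t^r(x,w)\le e_t^r(x),\qquad\dim\{e_t^r>0\}\le r,\qquad\sum_r\int e_t^r\,d\mathcal H^r\le2^{k+1}N_1N_2. \tag{7}$$

#### B.2.4 Comparing two generators

Given $t,t'$, let $E^r=e_t^r+e_{t'}^r$. Let $D^r$ be the set of $x$ for which $r$ is the smallest index with $E^r(x)>0$. The sets $D^r$ are disjoint. By (7), the set $\{E^r>0\}\setminus D^r$ has dimension less than $r$, so it is $\mathcal H^r$-null.

For $x\in D^r$ define
$$V(t,t',x)=\{(w,\xi)\in(0,1)^k\times(0,1):\ \xi E^r(x)<\rho_t^r(x,w)\}.$$
If $x$ lies in no $D^r$, let $V(t,t',x)$ be empty. This is a definable family. On $D^r$ its volume is
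$$v(x)=\frac1{E^r(x)}\int\rho_t^r(x,w)\,dw.$$

Consider the measure $\Lambda^0=\sum_r\mathbf 1_{D^r}E^r\,\mathcal H^r$. It is symmetric in $t,t'$. By (7), its mass is at most $K_0=2^{k+2}N_1N_2$. Summing (6) over $r$ gives $\mathbb Q_t=v\Lambda^0$. In the same way, $\mathbb Q_{t'}=v'\Lambda^0$ with $v'(x)=\operatorname{vol}V(t',t,x)$.

Finally, let $\Lambda_{tt'}$ be the restriction of $\Lambda^0$ to $\{v+v'>0\}$. The mass bound and both density identities remain valid. On that set,
$$\Lambda_{tt'}=\frac{\mathbb Q_t+\mathbb Q_{t'}}{v+v'}.$$
By Fubini's theorem, $v$ and $v'$ are Borel in $(t,t',x)$. So $\Lambda$ is a Borel kernel. ∎

### B.3 Proof of Theorem 3

#### B.3.1 Resolution within generators

The functions (4) are antisymmetric and take values in $[-1,1]$. Fix $\theta,\theta'$ and an environment. Define a finite measure $\Lambda$ on trajectories by alternating the kernels of the environment for $u_h$ with the kernels $\Lambda_{(\theta,u_h)(\theta',u_h)}$ for $x_h$.

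Let $v_h$ be the volume of $V((\theta,u_h),(\theta',u_h),x_h)$, and let $\hat v_h$ be the corresponding vote count. By Theorem 2, the density of $\mathbb P_\theta$ with respect to $\Lambda$ is $q=\prod_hv_h$. Write $\hat q=a_{\theta\theta'}=\prod_h\hat v_h$. Then
$$|q-\hat q|\le\sum_{h=1}^T\Big(\prod_{j<h}\hat v_j\Big)\,|v_h-\hat v_h|\,\Big(\prod_{j>h}v_j\Big).$$
Integrate each summand from the last step to the first. Whatever the context, a factor $v_j$ integrates to $1$. By (3), the factor $|v_h-\hat v_h|$ integrates to at most $K_0\gamma$, and a factor $\hat v_j$ to at most $1+K_0\gamma$. Since $K_0T\gamma\le1$,
$$\int|q-\hat q|\,d\Lambda\le(1+K_0\gamma)^T-1\le2K_0T\gamma=\frac1{16n^2}.$$
The same bound holds for the density $q'$ of $\mathbb P_{\theta'}$ and $\hat q'=a_{\theta'\theta}$.

Let $\alpha,\beta,\hat\alpha,\hat\beta$ be the square roots of $q,q',\hat q,\hat q'$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, both $\|\alpha-\hat\alpha\|_2$ and $\|\beta-\hat\beta\|_2$ are at most $1/(4n)$. The function $f=f_{\theta\theta'}$ satisfies $(\hat\alpha+\hat\beta)f=\hat\beta-\hat\alpha$ everywhere. Therefore
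$$|(\alpha+\beta)f-(\beta-\alpha)|\le2|\alpha-\hat\alpha|+2|\beta-\hat\beta|.$$
So $\mathcal F$ is $(1/n)$-admissible in every environment.

#### B.3.2 The growth function

By (F5) and (F6), we may take $m\le K_1T^2n^4$, where $K_1$ depends only on $g$.

Fix $2n$ trajectories. They contain at most $2nT$ pairs $(u,x)$. The values of $f_{\theta\theta'}$ on the trajectories are determined by the truth values of the statements
$$\omega_j\in V((\theta,u),(\theta',u),x),\qquad\omega_j\in V((\theta',u),(\theta,u),x).$$
There are at most $4nTm$ such statements, and each describes a set of pairs $(\theta,\theta')\in\mathbb R^{2p}$.

All these sets belong to one definable family, indexed by $(\omega,u,x)$ and one bit. That family depends only on $g$. By (F5),
$$\Pi_{\mathcal F}(2n)\le B\,(4nTm)^{2p}\le K_2\,(nT)^{10p}, \tag{8}$$
where $K_2\ge1$ depends only on $g$. Substituting (8) and $\eta=1/n$ in Theorem 1 proves the result with $K=2K_2$. ∎

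### B.4 Proof of Theorem 4

For $i\le j$, pad the latent spaces of $g^i$ and $g^j$ to a common dimension, and apply Theorem 2 to the union of the two families. Define $f_{\theta\theta'}$ for $\theta\in\Theta_i$ and $\theta'\in\Theta_j$ by (4), and extend by antisymmetry.

By Appendix B.3, these functions satisfy (1) with $\eta=1/n$. The sets counted in Appendix B.3.2 now lie in $\mathbb R^{p_i+p_j}$. So the class $\mathcal F_{ij}$ of these functions satisfies
$$\log\Pi_{\mathcal F_{ij}}(2n)\le5(p_i+p_j)\log(nT)+\kappa_{ij},$$
for constants $\kappa_{ij}=\kappa_{ji}\ge0$. Put $\kappa_i=\max_{j\le i}\kappa_{ij}$, so that $\kappa_{ij}\le\kappa_i+\kappa_j$.

We penalize as in [3]. For $\theta\in\Theta_i$, let
$$\operatorname{pen}(\theta)=\frac{65}n\big(5p_i\log(nT)+\kappa_i+2\log i\big).$$
Let $\hat\theta$ minimize
$$\Psi(\theta)=\operatorname{pen}(\theta)+\sup_{\theta'}\big[\hat{\mathbb P}^nf_{\theta\theta'}-\operatorname{pen}(\theta')\big].$$
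The penalty tends to infinity with $i$, and $|f|\le1$. Hence only finitely many families matter, and the extrema are attained.

Apply (5) to each $\mathcal F_{ij}$ with failure probability $\delta/(4i^2j^2)$. With probability at least $1-\delta$, all $\theta,\theta'$ satisfy
$$\hat{\mathbb P}^nf_{\theta\theta'}\le\frac{21\,\mathsf H^2(\mathbb P,\mathbb P_\theta)-\mathsf H^2(\mathbb P,\mathbb P_{\theta'})}{16}+\operatorname{pen}(\theta)+\operatorname{pen}(\theta')+\zeta_0,$$
where $\zeta_0=(2+65\log(8/\delta))/n$. For any $\theta$, with $A=\mathsf H^2(\mathbb P,\mathbb P_\theta)$ and $B=\mathsf H^2(\mathbb P,\mathbb P_{\hat\theta})$, it follows that
$$\frac{B-21A}{16}-2\operatorname{pen}(\theta)-\zeta_0\le\Psi(\hat\theta)\le\Psi(\theta)\le\frac{21A}{16}+2\operatorname{pen}(\theta)+\zeta_0.$$
So $B\le42A+64\operatorname{pen}(\theta)+32\zeta_0$. This is the claim with $K_i=8i^2e^{\kappa_i}$. ∎

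### B.5 Proof of Theorem 5

Fix $\theta,\theta'$. Let $v,v'$ be their densities from Theorem 2, and let $\hat v,\hat v'$ be the vote counts. The set $A=\{f_{\theta\theta'}<0\}$ equals $\{\hat v>\hat v'\}$. By (3), it differs from $\{v>v'\}$ only where $|v-v'|\le2\gamma$. Therefore
$$\mathbb P_\theta(A)-\mathbb P_{\theta'}(A)\ge\mathsf{TV}(\mathbb P_\theta,\mathbb P_{\theta'})-2K_0\gamma.$$
Since $2K_0\gamma\le1/n$, the first claim follows.

The second claim uses the argument of [29, Theorem 1]. The pseudometric $\mathsf{TV}'$ is at most $\mathsf{TV}$, so for every $\theta$,
$$\begin{aligned}
\mathsf{TV}(\mathbb P,\mathbb P_{\tilde\theta})&\le\mathsf{TV}(\mathbb P,\mathbb P_\theta)+\mathsf{TV}'(\mathbb P_\theta,\mathbb P_{\tilde\theta})+1/n\\
&\le\mathsf{TV}(\mathbb P,\mathbb P_\theta)+2\,\mathsf{TV}'(\mathbb P_\theta,\hat{\mathbb P}^n)+2/n\\
&\le3\,\mathsf{TV}(\mathbb P,\mathbb P_\theta)+2\,\mathsf{TV}'(\mathbb P,\hat{\mathbb P}^n)+2/n.
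\end{aligned}$$
Let $\Gamma=\log(2\Pi_{\mathcal F}(2n)/\delta)$. Apply Lemma 2 to the functions $\pm\mathbf 1\{f_{\theta\theta'}<0\}$ with $c=\sqrt{\Gamma/(2n)}$. It gives $\mathsf{TV}'(\mathbb P,\hat{\mathbb P}^n)\le\sqrt{8\Gamma/n}$ with probability at least $1-\delta$. The bound (8) completes the proof. ∎

### B.6 Proof of Theorem 6

**The generator.** Let $b=p-1$ and $\theta=(w,\tau_1,\dots,\tau_b)$, with $0<w\le1/b$. Let $\chi$ equal $1$ on $[0,\frac12)$, $-1$ on $[\frac12,1)$, and $0$ elsewhere. In context $u$, consider the density on $[0,1]$ given by
$$1+\frac12\sum_{i=1}^b\mathbf 1\Big\{\frac{i-1}b\le\tau_i-u\le\frac ib-w\Big\}\,\chi\Big(\frac{x-\tau_i+u}w\Big).$$
Its quantile function $g_\theta(u,\cdot)$ is semialgebraic in all variables.

**A packing.** For an integer $M\ge1$, set $w=1/(bM)$. Restrict $\tau_i$ to the $MT$ values
$$h+\frac{i-1}b+jw,\qquad1\le h\le T,\quad0\le j<M.$$
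Thus $\tau_i$ places one bump in the $i$-th block of $[0,1]$, at one time and in one of $M$ disjoint cells.

A Hamming ball of radius $b/2$ contains at most $2^b(MT)^{b/2}$ of these parameter vectors. Greedy selection therefore gives at least $(\sqrt{MT}/2)^b$ vectors that differ pairwise in at least $b/2$ coordinates.

Each $\mathbb P_\theta$ is a product over time. Bound the Kullback–Leibler divergence of each factor by its $\chi^2$ divergence. This shows that the divergence from $\mathbb P_\theta$ to the uniform law is at most $bw/4=1/(4M)$.

Take two distinct selected vectors. Each coordinate in which they differ gives two cells where one density has a bump and the other is flat. Each such cell contributes
$$\frac w2\Big[\big(\sqrt{3/2}-1\big)^2+\big(1-\sqrt{1/2}\big)^2\Big]\ge\frac w{15}$$
to the sum of the squared Hellinger distances of the factors. That sum is thus at least $1/(15M)$. The affinity $1-\mathsf H^2/2$ is multiplicative, so
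$$\mathsf H^2(\mathbb P_\theta,\mathbb P_{\theta'})\ge2\big(1-e^{-1/(30M)}\big)\ge\frac1{16M}.$$

**Fano's inequality.** Let $\ell=\log(nT/b)$ and $M=\lceil8n/(b\ell)\rceil$. Then $MT\ge8e^\ell/\ell$. If $n/b$ exceeds a universal constant, then $\ell\ge16$ and the logarithm of the packing size is at least $b\ell/4$.

The mutual information between a uniformly chosen vector and the sample is at most $n/(4M)\le b\ell/32$. By Fano's inequality, every decoder errs with probability at least
$$1-\frac{b\ell/32+\log2}{b\ell/4}\ge\frac12.$$
An estimate with squared Hellinger error below $1/(64M)$ identifies the vector. Since $1/M\gtrsim\min\{1,b\ell/n\}$ and $p/2\le b\le p$, the theorem follows. ∎

### B.7 Proof of Theorem 7

**Finite hard families.** For an integer $j\ge1$, let $\psi_j$ be the quantile function of the density $1+\frac12\cos(2\pi jx)$ on $[0,1]$. It is real-analytic and satisfies $|\psi_j(z)-z|\le1/(4\pi j)$. For $1\le i\le N$, define
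$$G_{N,i}=1+\frac iN+\psi_{N+i}.$$
These functions take values in $[1,3]$ and increase pointwise with $i$.

Let $\mathbb Q_{N,i}$ be the law of $G_{N,i}(Z)$. At frequency $2\pi(N+i)$, its characteristic function has modulus $1/4$. At the same frequency, the characteristic function of $\mathbb Q_{N,i'}$ vanishes for $i'\ne i$. So the $N$ laws are pairwise at total variation distance at least $1/8$.

Each of these laws is at most $3$ times the uniform law on $[1,3]$. For any estimator, the events $\{\mathsf{TV}(\mathbb Q_{N,i},\tilde{\mathbb P})<1/16\}$ are disjoint. Their probabilities under the respective laws $\mathbb Q_{N,i}^{\otimes n}$ therefore sum to at most $3^n$. For some $i$, the estimator succeeds with probability at most $3^n/N$. This remains true if all $N$ functions are multiplied by the same positive number.

**One smooth family.** Choose numbers $a_N>0$ with $a_{N+1}\le a_N/3$. List the functions $a_NG_{N,i}$ in order of increasing $N$ and, for each $N$, decreasing $i$. This gives a pointwise decreasing sequence $\varphi_1\ge\varphi_2\ge\cdots$ that tends to zero.

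Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
$$g_\theta(z)=\sum_{j\ge1}\chi(2^j\theta-1)\big(\varphi_j(z)-\varphi_{j+1}(z)\big).$$
The $N$ terms whose $\varphi_j$ comes from level $N$ have total $C^N$ norm at most $a_NB_N$, where $B_N$ depends only on $N$. Choose the $a_N$ so that also $a_NB_N\le2^{-N}$. Then the series converges in $C^s([0,1]^2)$ for every $s$, so $g$ is smooth. Every term is nondecreasing in $\theta$.

At $\theta=2^{1-j}$ the sum telescopes to $\varphi_j$. Hence the family contains a scaled copy of the $N$-th hard family for every $N$. Letting $N\to\infty$ proves the theorem. ∎
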